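# Clipped band-limited images: What noise and bandwidth together reveal beyond saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-exposed area can be recovered from the few samples that noise pulls back below the clipping level, or by band-limited extrapolation from its surroundings. We determine what can be achieved by using both. We consider periodic band-limited images in any dimension, with values inside a known interval, normal noise with a known concave standard deviation, and a sufficiently fine pixel grid. We find the optimal error at each point of each image, up to factors polynomial in the dynamic range and logarithmic in the grid size. Its exponent is a plurisubharmonic envelope of the squared overshoot. An ideal low-pass filter followed by a convex declipping step attains this error in mean square over the image. For a class of round highlights, the envelope is computed by clipping an inverse Abel transform. For parabolic highlights under constant noise, this yields the exact asymptotic limit of the recoverable height, which has three regimes.

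**Key words:** clipping; overexposure; declipping; dynamic range; band-limited images; signal-dependent noise; extrapolation; obstacle problem.

## 1. Introduction

We study how accurately a band-limited image can be recovered when noise enters before clipping. There are two sources of information about a saturated area.

The first is the noise itself. Foi [8] denoises the clipped image and then inverts, point by point, the map from true values to clipped expectations. He observes that the recovered range grows with the noise level and that success depends qualitatively on the smoothness of the image. He also notes that the inversion is unstable, and that stabilizing it would call for the variance of the denoised image, which filters seldom supply.

The second source is the bandwidth, which allows extrapolation from the unsaturated surroundings, as in Abel and Smith [2]. In that approach noise is only a nuisance.

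We ask how far beyond saturation one can see by combining the two, and when pointwise declipping loses nothing. Within the model of Section 2, and on sufficiently fine grids, we answer with a formula for the optimal error. The formula is non-asymptotic and holds image by image. It is exact up to factors polynomial in the dynamic range, while the errors themselves vary exponentially. It is attained, in mean square over the image, by an estimator that differs from Foi's only in performing the inversion among band-limited images. No variance estimate is needed.

The formula leads to sharp constants. Let the bandwidth be $k$, let there be $e^\nu$ samples per resolution cell, and consider a small parabolic highlight of radius $R$ under noise of constant level $\sigma$. As $\nu\to\infty$, the recoverable height above saturation is:

- $\sigma\sqrt{2\nu}$, the limit of noise alone, if $kR/\nu\ge 8/(3\pi)$;
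- an explicit larger multiple of $\sigma\sqrt{2\nu}$, if $1/2<kR/\nu<8/(3\pi)$;
- larger than every fixed multiple, if $kR/\nu\le1/2$.

The closest statistical work concerns one-bit samples. Masry [14] recovers signals from the signs of noisy samples. Kumar and Prabhakaran [12] obtain a squared error inversely proportional to the oversampling, by low-pass filtering followed by an inversion in the manner of Landau and Miranker [13]. They require the noise to be strong relative to the amplitude, and add dither otherwise. Our results cover weak noise, where the slope being inverted is exponentially small. The sharp stability results of Abdalla et al. [1] concern a different model, with random linear measurements.

The closest analytic work is that of Batenkov, Demanet and Mhaskar [4]. They use weighted potential theory to find the optimal extrapolation error in one dimension, for a known window $e^{-|x|^\alpha}$ and deterministic perturbations. Here the weight has no prescribed shape, is multivariate, and is generated by the unknown image. The asymptotic link between weighted polynomials and envelopes is classical [5], [17]. Cohen [7], following Bourgain, passes from plurisubharmonic functions to band-limited ones by $L^2$ methods. We use the same idea to obtain a version whose losses do not grow with the bandwidth.

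Section 2 defines the model and the envelope. Section 3 gives the estimators and the optimal error, and Section 4 solves the envelope problem in explicit cases. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Observation model

For real $k\ge1$, let $\mathcal T_k$ be the space of real trigonometric polynomials on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with frequencies $\ell\in\mathbb Z^d$, $|\ell|\le k$. Fix a compact interval $Y\supset[0,1]$, and let $\mathcal Y_k$ consist of the elements of $\mathcal T_k$ with values in $Y$.

An image $y\in\mathcal Y_k$ is observed in $m\ge1$ frames, on the regular grid $X$ of $N^d$ pixels, $N>2k$:

$$\tilde z_i(x)=\max\{0,\min\{y(x)+\sigma(y(x))\,\xi_i(x),1\}\},\qquad x\in X,\quad i=1,\dots,m.\tag{1}$$

The $\xi_i(x)$ are independent standard normal variables. For $m=1$ this is the model of [8]. We write $\bar z$ for the average of the frames and $\mathcal A(v)$ for the expectation of a clipped sample with true value $v$. The number of samples per resolution cell is $e^\nu$, where

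$$\nu=\log\big(mN^d/k^d\big).\tag{2}$$

### 2.2. Conventions

The function $\sigma$ is known, concave and continuously differentiable on $Y$. We measure the dynamic range by any number $\kappa\ge\max\{2,d\}$ such that

$$|Y|\le\kappa,\qquad \kappa^{-1}\le\sigma\le1,\qquad|\sigma'|\le\kappa .$$

This covers constant noise and the raw-data model $\sigma^2(v)=av+b$, when these are positive and at most $1$ on $Y$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences. Since $\kappa\ge2$, constant factors are absorbed into $\kappa^C$.

We write $H$ for the Hellinger distance, that is, the $L^2$ distance between square roots of densities. For $a,b\in[0,1]$, $H(a,b)$ refers to the Bernoulli laws with these means.

### 2.3. The overshoot exponent and its envelope

A sample with true value $v$ escapes clipping with probability roughly $e^{-Q(v)}$, where

$$Q(v)=\frac{\operatorname{dist}(v,[0,1])^2}{2\sigma^2(v)} .$$

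The samples of a single resolution cell thus suggest a squared error of about $e^{q-\nu}$, with

$$q(x)=\min\{Q(y(x)),\nu\}.\tag{3}$$

However, the error of a band-limited estimate is itself band-limited, so it cannot follow $e^{q/2}$ into a narrow peak.

To express this, let $f\ge0$ be bounded and Lipschitz on $\mathbb R^d$. Call a plurisubharmonic function $u$ on $\mathbb C^d$ *admissible* for $(f,k)$ if

$$u\le f\ \text{ on }\mathbb R^d,\qquad u(x+it)\le2k|t|+\text{const}.$$

The *envelope* $\mathcal U_kf$ is the supremum of all admissible functions. On $\mathbb R^d$ it lies between $\inf f$ and $f$. It increases with $f$ and with $k$, and the definition gives

$$\mathcal U_{\lambda k}(\lambda f)=\lambda\,\mathcal U_kf\quad(\lambda>0),\qquad|\mathcal U_kf-\mathcal U_kg|\le\sup|f-g|.\tag{4}$$

Maxima of envelopes always refer to real points.

If $L$ is the Lipschitz constant of $q$, we put

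$$K=k+L\log(e+\max q).\tag{5}$$

We have $Q\le\kappa^4$ and $|Q'|\le\kappa^7$. Bernstein's inequality gives $|\nabla y|\le k\kappa$, and hence $K\le\kappa^{11}k$.

## 3. Declipping band-limited signals

### 3.1. Joint declipping

Let $\mathbf D$ be the ideal low-pass filter, that is, the orthogonal projection of arrays on $X$ onto $\mathcal T_k$. Let $\Psi'=\mathcal A$. Concavity of $\sigma$ makes $\mathcal A$ increasing, as shown in [8], so $\Psi$ is convex. Define

$$\hat y=\arg\min_{g\in\mathcal Y_k}\ \sum_{x\in X}\big[\Psi(g(x))-g(x)\,\mathbf D(\bar z)(x)\big].\tag{6}$$

Minimizing over all $Y$-valued arrays instead would give the pointwise estimate $\mathcal A^{-1}(\mathbf D(\bar z))$ of [8], constrained to $Y$. When the range constraint is inactive, (6) solves the Landau–Miranker equation $\mathbf D(\mathcal A(\hat y))=\mathbf D(\bar z)$. The loss in (6) is the matching loss of [3]; see also [11].

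For uniform bounds we use a second estimator. Let $B$ range over all rectangular blocks of consecutive pixels, and let a subscript $B$ denote the average over $B$. Choose

$$\hat y_\infty\in\arg\min_{g\in\mathcal Y_k}\ \max_B\ |B|\,H^2\big(\bar z_B,\mathcal A(g)_B\big).\tag{7}$$

Both estimators use only $k$, $Y$ and $\sigma$.

### 3.2. The optimal error

**Proposition 3.1.** Let $y\in\mathcal Y_k$, and suppose that $N\ge C_0K$, where $C_0=900\sqrt d$. Put

$$U=\mathcal U_kq,\qquad\mathcal E(x)=\exp\frac{U(x)-\nu}{2}.\tag{8}$$

(a) The estimator (6) satisfies

$$E\left\{\frac1{(2\pi)^d}\int_{\mathbb T^d}\frac{(\hat y(x)-y(x))^2}{\mathcal E^2(x)}\,dx\right\}\le\kappa^C .$$

(b) For $0<\delta<1$, with probability at least $1-\delta$,

$$|\hat y_\infty(x)-y(x)|\le\kappa^C\sqrt{\log(N/\delta)}\ \mathcal E(x)\qquad\text{for all }x\in\mathbb T^d.$$

(c) Suppose also that $y$ stays at distance at least $1/\kappa$ from the endpoints of $Y$. For each $x_0$ there is $y'\in\mathcal Y_k$, with $|y'-y|\le\kappa^{-7}$, such that the following holds. Under at least one of $y$ and $y'$, any estimator of the value at $x_0$ errs by at least $\kappa^{-C}\mathcal E(x_0)$ with probability at least $1/4$.

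By (4), the functions $\mathcal E$ of the two images in (c) agree within a factor $\sqrt e$. Thus even an estimator designed for these two images alone cannot improve on (8) at both, beyond the stated factors.

The grid condition holds for every image once $N\ge C_0\kappa^{11}k$. If $L=O(k)$, oversampling by a factor of order $\log(e+\nu)$ is enough.

**Corollary 3.2.** Let $\nu_*=\max\mathcal U_k(Q\circ y)$. Then $\max\mathcal E^2=\min\{1,e^{\nu_*-\nu}\}$.

Hence $e^{\nu_*}$ is the critical number of samples per resolution cell for recovering the whole image.

### 3.3. When pointwise declipping suffices

Averaging the frames and applying $\mathcal A^{-1}$ at a pixel gives a mean squared error of at most $\kappa^C(N/k)^de^{q-\nu}$. No estimator using only that pixel can improve on $\kappa^{-C}e^{q-\nu}$, in the sense of (c); see Remark A.3.1.

For bursts with $N/k$ polynomial in $\kappa$, joint declipping therefore gains the factor $e^{q-U}$ in squared error, up to polynomial factors. When $\nu\ge\max Q\circ y$, the following criteria tell us when this factor is $1$.

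**Proposition 3.3.**

(i) Let $d=1$, and let $f\ge0$ be periodic with Lipschitz derivative. Let $|D|$ be the Fourier multiplier $|\ell|$. Then $\mathcal U_kf=f$ if and only if $\max|D|f\le2k$.

(ii) Let $d$ be arbitrary and $\sigma$ constant. Suppose that $\operatorname{dist}(y,[0,1])\le h$ and that the Hessian of $y$ has operator norm at most $\beta$. If

$$k\sigma^2\ \ge\ \frac{2\sqrt2}{3\pi}\sqrt{h^3\beta},\tag{9}$$

then $\mathcal U_k(Q\circ y)=Q\circ y$. The constant cannot be lowered.

The condition in (i) is familiar from Beurling–Malliavin theory [7, Section 2.1]. Part (ii) makes no assumption on the shape or number of the saturated areas.

## 4. Explicit solutions

### 4.1. Round highlights

Denote the Abel transform by

$$\mathrm{Ab}[w](s)=2\int_s^\infty\frac{w(r)\,r\,dr}{\sqrt{r^2-s^2}} .$$

**Proposition 4.1.** Let $w$ be continuous and nonincreasing on $[0,\infty)$, and zero for $r\ge R$. Let $f\ge0$ be bounded and Lipschitz, with $f(x)=\mathrm{Ab}[w](|x|)$ for $|x|\le R'$, where $2R\le R'\le\infty$. Then, for $|x|\le R'$,

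$$0\ \le\ \mathcal U_kf(x)-\mathrm{Ab}\big[\min\{w,k\}\big](|x|)\ \le\ \frac{2R}{R'}\sup f.\tag{10}$$

For an isolated highlight, the envelope is thus obtained by *clipping the inverse Abel transform at the level $k$*. By (4), approximately round highlights have approximately the same envelope. The underlying decomposition into elementary profiles is analogous to that of equilibrium measures in [6].

The hypothesis holds whenever $f(x)=g(|x|^2)$ with $g$ convex, Lipschitz and compactly supported on $[0,\infty)$. Indeed, Abel inversion gives

$$w(r)=-\frac1\pi\int_0^\infty g'(r^2+s)\,s^{-1/2}ds,$$

which is nonincreasing. This includes Gaussian and parabolic highlights on an unsaturated background, under both noise models mentioned in Section 2.2.

For constant $\sigma$ and overshoot $h(1-|x|^2/R^2)_+$, put $Q_0=h^2/(2\sigma^2)$. Then

$$w(r)=k_c\,(1-r^2/R^2)_+^{3/2},\qquad k_c=\frac{8Q_0}{3\pi R}.\tag{11}$$

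Define $\alpha\in(0,\pi/2]$ by $\sin^3\alpha=\min\{1,k/k_c\}$. The envelope of the isolated highlight is largest at the centre, where it equals

$$2\int_0^R\min\{w,k\}\,dr=2k_cR\Big(\sin^3\alpha\cos\alpha+\int_0^\alpha\sin^4\theta\,d\theta\Big)=Q_0\,\frac{4\alpha-\sin4\alpha}{2\pi}.\tag{12}$$

Noise alone corresponds to the exponent $Q_0$. Extrapolation alone corresponds to $2kR$, the limit of (12) as $\sigma\to0$. For $k<k_c$ the combination is strictly better than either. When $Q_0=2kR$, for example, it needs about $e^{0.75\,Q_0}$ samples per cell in place of $e^{Q_0}$.

### 4.2. The extended range

Set $\Gamma(\tau)=1$ for $\tau\ge8/(3\pi)$ and $\Gamma(\tau)=\infty$ for $\tau\le1/2$. In between, define $\Gamma$ parametrically by

$$\tau=\frac{16\sin^3\alpha}{3(4\alpha-\sin4\alpha)},\qquad\Gamma=\sqrt{\frac{2\pi}{4\alpha-\sin4\alpha}},\qquad0<\alpha<\frac\pi2.\tag{13}$$

Table 1: Values of the range multiplier (13).

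| $\tau$ | $\ge0.849$ | 0.685 | 0.600 | 0.543 | 0.510 | $\le0.5$ |
|---|---|---|---|---|---|---|
| $\Gamma$ | 1 | 1.115 | 1.414 | 2.262 | 5.889 | $\infty$ |

**Proposition 4.2.** Consider a sequence of problems, each with a constant noise level $\sigma$ and with $N\ge C_0K$. Assume that $\nu\to\infty$, $\log\kappa+\log\log N=o(\nu)$ and $R\to0$. Suppose that

$$\operatorname{dist}(y(x),[0,1])=h\,(1-|x|^2/R^2)_++o(h)$$

uniformly on $[-\pi,\pi]^d$, and that $y$ stays at distance at least $h$ from the endpoints of $Y$. Finally, let

$$\frac{kR}{\nu}\to\tau\in(0,\infty),\qquad\frac{h}{\sigma\sqrt{2\nu}}\to\gamma\in(0,\infty).$$

(i) If $\gamma<\Gamma(\tau)$, then for some $c>0$ we have $\max|\hat y_\infty-y|\le e^{-c\nu}h$ with probability tending to $1$.

(ii) If $\gamma>\Gamma(\tau)$, there are $\varepsilon>0$ and $y'\in\mathcal Y_k$ with $\max|y'-y|=\varepsilon h$ such that the total variation distance between the observations of $y$ and of $y'$ tends to $0$.

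Such images exist. Fix $h$, and smooth the profile $\max\{\frac12,1+h(1-|x|^2/R^2)\}$ with a Jackson kernel in $\mathcal T_k$. The approximation error tends to zero because $kR\to\infty$.

### 4.3. The sine image

Section 4.3 of [8] tests declipping on a sinusoid. For this image the envelope is exactly computable. With constant $\sigma$, put

$$\mathsf k(a)=\frac1{2\pi\sigma^2}\Big(a^2\arccos\frac1{2a}-\frac12\sqrt{a^2-\tfrac14}\Big),\qquad a\ge\tfrac12 .$$

**Proposition 4.3.** Let $y(x)=\frac12+A\sin x_1$ with $A>\frac12$, and let $a_0$ solve $\mathsf k(a_0)=\min\{k,\mathsf k(A)\}$. Then

$$\mathcal U_k(Q\circ y)(x)=2\int_{1/2}^{a_0}\operatorname{arcosh}\max\Big\{1,\frac{A|\sin x_1|}{a}\Big\}\,\mathsf k'(a)\,da.\tag{14}$$

In particular, the envelope equals $Q\circ y$ exactly on the set $|y-\frac12|\le a_0$.

For the amplitude $A=0.7$ used in [8], the critical bandwidth is $\mathsf k(A)\approx0.0215/\sigma^2$. This is about $2.1$, $8.6$ and $34$ cycles per period for $\sigma=0.1$, $0.05$ and $0.025$. Knowing that the bandwidth is below this value lowers the exponent at the crests. Knowing only a larger bound does not.

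## 5. Discussion and conclusions

For band-limited images, the instability of declipping has two parts. The factor $e^{U}$ is intrinsic to the data. The remaining factor $e^{q-U}$ comes from inverting point by point, and (6) removes it while using only the output of a standard Gaussian denoiser.

Our results identify exponents and thresholds. The powers of $\kappa$ and the constant $C_0$ are not optimized, and we make no claim about numerical performance on camera data. The grid condition excludes sampling close to the Nyquist rate. For (6) we prove optimality on average over the image, whereas the bound at every point is proved for (7).

The normal model also matters, because declipping relies on its tails. It enters the proof of Proposition 3.1 only through Lemma A.1.1 and the bounds on $Q$ and $Q'$, so other noise laws call for a different $Q$.

## A. Appendix

We first collect estimates for one pixel, and then relate the envelope to band-limited functions. The remaining parts prove the statements of Sections 3 and 4.

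We repeatedly use the extended maximum principle [16]. It states that a subharmonic function that is bounded above, on a plane domain with non-polar boundary, is at most the harmonic extension of a bound for its values at finite boundary points.

### A.1. One pixel

Let $P_v$ be the law of a clipped sample with true value $v$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma A.1.1.** For all $v,v'\in Y$:

(i) $\mathcal A$ is increasing, and $|\mathcal A(v')-\mathcal A(v)|\ge\kappa^{-C}e^{-Q(v)}|v'-v|$.

(ii) The variance of $P_v$ is at most $e^{-Q(v)}$. The same bound holds for $1-\mathcal A(v)$ if $v>1$, and for $\mathcal A(v)$ if $v<0$.

(iii) $H^2(P_v,P_{v'})\le\kappa^C(v'-v)^2\max e^{-Q}$, where the maximum is over the segment between $v$ and $v'$.

*Proof.* Write $\mu=\sqrt{2Q(v)}\le\kappa^2$.

(i) Differentiating $\mathcal A(v)=\int_0^1\Phi((v-s)/\sigma(v))\,ds$ gives

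$$\mathcal A'(v)=\int_0^1\phi\Big(\frac{v-s}{\sigma(v)}\Big)\frac{\sigma(v)+\sigma'(v)(s-v)}{\sigma^2(v)}\,ds .$$

As in [8], concavity bounds the numerator below by $\sigma(s)\ge1/\kappa$. Restrict the integral to a subinterval of length $\sigma(v)/(2+2\mu)$ adjacent to the point of $[0,1]$ nearest to $v$. There the factor $\phi$ is at least $\phi(\mu)/e$, so $\mathcal A'(v)\ge\kappa^{-C}e^{-Q(v)}$.

Now integrate $\mathcal A'$ over the first fraction $\kappa^{-8}$ of the segment from $v$ to $v'$. On this portion $Q\le Q(v)+1$, and (i) follows.

(ii) For $v>1$, the variance is at most $E\{(1-\tilde z)^2\}\le E\{1-\tilde z\}\le\Phi(-\mu)\le e^{-Q(v)}$. The case $v<0$ is symmetric, and $v\in[0,1]$ is trivial.

(iii) The score of the unclipped sample is $s=(\xi+\sigma'(v)(\xi^2-1))/\sigma(v)$. The Fisher information after clipping is $I(v)=E\{E\{s|\tilde z\}^2\}$. For $v\in[0,1]$ it is at most $E\{s^2\}\le\kappa^C$.

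For $v>1$, let $S=\{\xi<-\mu\}$, so that $P(S)\le\frac12$. Since $E\{s\}=0$, the atom at $1$ contributes

$$\frac{E\{s1_S\}^2}{1-P(S)}\le E\{s^21_S\}.$$

Hence $I(v)\le2E\{s^21_S\}\le\kappa^Ce^{-Q(v)}$, and likewise for $v<0$. Finally, $H(P_v,P_{v'})\le\frac12\big|\int_v^{v'}\sqrt I\,\big|$. $\square$

### A.2. The envelope and band-limited functions

In this part $q\ge0$ is any bounded Lipschitz function, $K$ is given by (5) with $\sup q$ in place of $\max q$, and $U=\mathcal U_kq$.

**Lemma A.2.1.** The envelope $U$ is itself admissible, and

$$U(\zeta)\le q(x)+1+3K|\zeta-x|,\qquad\zeta\in\mathbb C^d,\ x\in\mathbb R^d.\tag{15}$$

*Proof.* Let $u$ be admissible. Apply the maximum principle to $\lambda\mapsto u(x+\lambda t)-2k|t|\operatorname{Im}\lambda$ in the upper half-plane. This gives

$$u(x+it)\le2k|t|+\frac1\pi\int_{\mathbb R}\frac{q(x+st)}{1+s^2}\,ds.\tag{16}$$

Put $\Lambda=\sup q$ and $a=L|t|$. The integral term exceeds $q(x)$ by at most

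$$\frac2\pi\int_0^\infty\frac{\min\{as,\Lambda\}}{1+s^2}\,ds\le a+a\log(1+\Lambda/a)\le1+2a\log(e+\Lambda).$$

Thus $u(x+it)\le q(x)+1+2K|t|$, and (15) follows because $L\le K$.

The middle expression tends to zero with $a$. Therefore the upper semicontinuous regularization of $U$, which is plurisubharmonic, is still at most $q$ on $\mathbb R^d$. By (16) it has the required growth. It is therefore admissible and equals $U$. $\square$

In particular, $U$ is periodic whenever $q$ is.

**Lemma A.2.2.** Let $q$ be periodic, and suppose that every point of $\mathbb T^d$ is within $1/(70K)$ of a set $Z$. For $k\le k'\le2k$ and $p\in\mathcal T_{k'}$,

$$p(x)^2\le4e\cdot e^{\mathcal U_{k'}q(x)}\sup_Z\,p^2e^{-q},\qquad x\in\mathbb T^d.$$

*Proof.* Let $S=\max p^2e^{-q}>0$ be attained at $x_0$. The function $\log(|p|^2/S)$ is admissible for $(q,k')$, so $p^2\le Se^{\mathcal U_{k'}q}$.

By (15), with $2K$ in place of $K$, we have $|p(\zeta)|\le e^{7/2}|p(x_0)|$ for $|\zeta-x_0|\le1/K$. The Schwarz lemma gives

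$$|p(x)-p(x_0)|\le35K|x-x_0|\,|p(x_0)|$$

in this ball. At a point of $Z$ within $1/(70K)$ of $x_0$, we therefore have $|p|\ge|p(x_0)|/2$ and $q\le q(x_0)+1$. Hence $S\le4e\sup_Zp^2e^{-q}$. $\square$

We shall also use the Green function $g_I$ of a real interval $I$, with pole at infinity. It is continuous and subharmonic on $\mathbb C$, zero on $I$, and harmonic elsewhere. For $I\subset[-1,1]$, the function $g_I(\cos\zeta)$ equals $|\operatorname{Im}\zeta|+O(1)$.

**Lemma A.2.3.** Let $q$ be periodic, with $q\le\kappa^4$ and $K\le\kappa^{11}k$. For each $x_0$ there is $p\in\mathcal T_k$ such that

$$p(x_0)^2\ge\kappa^{-C}e^{U(x_0)},\qquad p^2\le e^q,\qquad N^{-d}\sum_Xp^2e^{-q}\le Ck^{-d}.\tag{17}$$

*Proof.* Translate so that $x_0=0$. Since $N\ge k$, it is enough to obtain the first inequality together with

$$p(x)^2\le e^{q(x)}\prod_j(1+k|x_j|)^{-2},\qquad x\in[-\pi,\pi]^d.\tag{18}$$

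*Step 1: reserving some bandwidth.* Put $r=\lceil k\kappa^{-4}\rceil$ and $\theta=2r\sqrt d/k$. We claim that

$$\theta\,(U(0)-\min q)\le C\log\kappa.\tag{19}$$

If $k\ge\kappa^4$, then $\theta\le4\sqrt d\,\kappa^{-4}\le\frac12$, and (19) is immediate.

Otherwise $r=1$ and $K\le\kappa^{15}$. Let $v$ be a periodic subharmonic function on $\mathbb C$ with $v\le2k|\operatorname{Im}\zeta|+\text{const}$. Apply the maximum principle to $v-2k\,g_{[\cos(1/K),1]}(\cos\zeta)$. This gives

$$\sup_{\mathbb R}v\le\sup_{[-1/K,1/K]}v+Ck\log(2K).$$

Use this in each coordinate of $U$, starting from the cube of half-side $1/K$ around a minimum point of $q$. On that cube $U\le\min q+\sqrt d$. Thus $U-\min q\le Ck\log\kappa$ on $\mathbb R^d$, which proves (19).

If $\theta\ge1$, then $k\le2\sqrt d$, and by (19) a small constant multiple of $e^{\min q/2}$ serves as $p$. From now on assume $\theta<1$, and set

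$$u=(1-\theta)U+\theta\min q.$$

This function is admissible for $(q,(1-\theta)k)$ and obeys (15). By (19), $u(0)\ge U(0)-C\log\kappa$.

*Step 2: an entire function.* We use the Ohsawa–Takegoshi theorem [15], applied one coordinate at a time. It states that for plurisubharmonic $u$ with $u(0)>-\infty$, there is an entire $F$ with $F(0)=e^{u(0)/2}$ and

$$\int_{\mathbb C^d}|F|^2e^{-u}\prod_j(1+|\zeta_j|^2)^{-2}\le C.$$

After a dilation, the weight becomes $\prod_j(1+K^2|\zeta_j|^2)^{-2}$ and the bound becomes $CK^{-2d}$. The submean inequality on balls of radius $1/K$, together with (15), then gives

$$|F(x)|\le Ce^{q(x)/2}\prod_j(1+K|x_j|)^2,\qquad x\in\mathbb R^d.$$

The same inequality at complex points bounds $|F(x+it)|$ by a polynomial times $e^{(1-\theta)k|t|}$.

*Step 3: periodization.* Let

$$\chi(\zeta)=\prod_j\Big(\frac{\sin(r\zeta_j/2)}{r\zeta_j/2}\Big)^4 .$$

Then $|\chi(x+it)|\le e^{\theta k|t|}$. By the Paley–Wiener–Schwartz theorem [10, Theorem 7.3.1], the Fourier transform of $F\chi$ is supported in the ball of radius $k$. Since $r\ge k\kappa^{-4}$ and $K\le\kappa^{11}k$,

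$$|F\chi(x)|\le\kappa^Ce^{q(x)/2}\prod_j(1+k|x_j|)^{-2}.$$

Consequently $\operatorname{Re}\sum_{n\in\mathbb Z^d}(F\chi)(x+2\pi n)$ belongs to $\mathcal T_k$ and satisfies the same bound on $[-\pi,\pi]^d$, with a larger $C$. Its value at $0$ is $F(0)$, because $\chi(2\pi n)=0$ for $n\ne0$. Dividing by $\kappa^C$ gives (18) and the first inequality of (17). $\square$

### A.3. The optimal error

We return to $q$ as in (3). Let $b=\lfloor N/(C_0K)\rfloor\ge1$, and partition $X$ into blocks whose sides have between $b$ and $2b$ pixels. The corresponding solid cells tile $\mathbb T^d$ and have diameter at most $1/(70K)$. Every block $B$ of the partition satisfies

$$m|B|\ge mb^d\ge\kappa^{-C}e^\nu.\tag{20}$$

*Proof of Proposition 3.1(a).* Put $p=\hat y-y$ and $\eta=\bar z-\mathcal A(y)$, and write $\|g\|^2=\sum_Xe^{-Q(y)}g^2$.

For $g\in\mathcal T_k$ we have $\sum_Xg\,\mathbf D(\bar z)=\sum_Xg\bar z$. The optimality condition for (6) and Lemma A.1.1(i) therefore give

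$$\kappa^{-C}\|p\|^2\le\sum_X(\mathcal A(\hat y)-\mathcal A(y))\,p\le\sum_X\eta p.$$

Let $(\psi_i)$ be a basis of $\mathcal T_k$ that is orthonormal for $\|\cdot\|$. The last sum is at most $\|p\|S$, where $S^2=\sum_i(\sum_X\eta\psi_i)^2$. Independence and Lemma A.1.1(ii) give $E\{S^2\}\le(3k)^d/m$.

Since $e^{-q}\le e^{-Q(y)}+e^{-\nu}$ and $|p|\le\kappa$, it follows that

$$E\Big\{N^{-d}\sum_Xp^2e^{-q}\Big\}\le\kappa^Ce^{-\nu}.\tag{21}$$

It remains to replace $q$ by $U$. Form $Z$ by choosing, in each block, a pixel that minimizes $p^2e^{-q}$. Then

$$\sum_Zp^2e^{-q}\le b^{-d}\sum_Xp^2e^{-q}\le\kappa^Ck^dN^{-d}\sum_Xp^2e^{-q}.\tag{22}$$

Let $\chi$ be the product of Dirichlet kernels of degree $r=\lfloor k\kappa^{-4}/\sqrt d\rfloor$, normalized by $\chi(0)=1$. Its mean square is $(2r+1)^{-d}\le\kappa^Ck^{-d}$.

The product $p\,\chi(\cdot-x_0)$ belongs to $\mathcal T_{k'}$ with $k'=(1+\kappa^{-4})k$. By (4), $\mathcal U_{k'}q\le(1+\kappa^{-4})U\le U+1$ on $\mathbb R^d$. Lemma A.2.2 now gives

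$$p(x_0)^2e^{-U(x_0)}\le C\sum_{x\in Z}\chi(x-x_0)^2\,p(x)^2e^{-q(x)} .$$

Average over $x_0\in\mathbb T^d$, and use (22) and (21). $\square$

*Proof of Proposition 3.1(b).* Put $a_B=\mathcal A(y)_B$, $\hat a_B=\mathcal A(\hat y_\infty)_B$ and $\lambda=\log(2N^{2d}/\delta)$.

Hoeffding's inequality [9, Theorem 1] states that an average of $n$ independent $[0,1]$-valued variables with average mean $a$ reaches $a'>a$ with probability at most $e^{-n\,\mathrm{KL}(a',a)}$. The same holds for lower deviations. Here $\mathrm{KL}\ge H^2$ is the Bernoulli divergence.

There are at most $N^{2d}$ blocks. Hence, with probability at least $1-\delta$, we have $m|B|H^2(\bar z_B,a_B)\le\lambda$ for all of them. By (7), the same bound then holds for $\hat a_B$.

Fix a block of the partition, and put $\eta=2\sqrt{\lambda/(m|B|)}$. By (20), $\eta^2\le\kappa^C\lambda e^{-\nu}$. The triangle inequality gives $H(\hat a_B,a_B)\le\eta$, so

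$$|\hat a_B-a_B|\le2\eta\sqrt{\min\{a_B,1-a_B\}}+\eta^2.\tag{23}$$

We claim that the cell of $B$ contains a point at which $p=\hat y_\infty-y$ satisfies

$$p^2e^{-q}\le\kappa^C\lambda e^{-\nu}.\tag{24}$$

Let $q_0$ be the minimum of $q$ on the cell, so that $q\le q_0+1$ there. If $q_0\ge\nu-1$ or $e^{-q_0}\le\eta^2$, then (24) follows from $|p|\le\kappa$.

Otherwise $q=Q\circ y$ on the cell. Moreover $\min\{a_B,1-a_B\}\le e^{-q_0}$. This is trivial if $q_0=0$. If $q_0>0$, then $y$ stays on one side of $[0,1]$ throughout the cell, and Lemma A.1.1(ii) applies. Thus (23) is at most $3\eta e^{-q_0/2}$.

If $p$ vanishes somewhere in the cell, (24) holds. If not, $p$ has constant sign there, and Lemma A.1.1(i) gives

$$\kappa^{-C}e^{-q_0}\min_B|p|\le|\hat a_B-a_B|\le3\eta e^{-q_0/2}.$$

This proves (24) in all cases. Apply Lemma A.2.2 to the points so obtained. $\square$

*Proof of Proposition 3.1(c).* Take $p$ from Lemma A.2.3, and put $y'=y+\kappa^{-C_1}e^{-\nu/2}p$ with $C_1\ge7$. Since $p^2\le e^q\le e^\nu$, we have $|y'-y|\le\kappa^{-7}$. Hence $y'\in\mathcal Y_k$, and $Q$ changes by at most $1$ between $y(x)$ and $y'(x)$.

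Squared Hellinger distance is subadditive over independent samples. By Lemma A.1.1(iii), (17) and (2), its value for the full observations is at most

$$\kappa^{C-2C_1}e^{-\nu}\,m\sum_Xp^2e^{-q}\le\kappa^{C-2C_1}.$$

Choose $C_1$ so that this is at most $1/4$. The total variation distance is then at most $1/2$. Under one of the two images, any estimator therefore errs by at least $|y'(x_0)-y(x_0)|/2$ with probability at least $1/4$. By (17), this is at least $\kappa^{-C}\mathcal E(x_0)$. $\square$

*Proof of Corollary 3.2.* Monotonicity gives $\max U\le\min\{\nu,\nu_*\}$. The function $\min\{1,\nu/\nu_*\}\,\mathcal U_k(Q\circ y)$ is admissible for $(q,k)$, which gives the reverse inequality. The case $\nu_*=0$ is trivial. $\square$

**Remark A.3.1.** Project $\bar z(x)$ onto $\mathcal A(Y)$ and apply $\mathcal A^{-1}$. By Lemma A.1.1(i)–(ii), the mean squared error is at most

$$\kappa^C\min\{1,e^{Q(y(x))}/m\}\le\kappa^C(N/k)^de^{q(x)-\nu}.$$

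For the converse, repeat the proof of (c) with the constant $p=e^{q(x)/2}$. Count only the $m\le e^\nu$ samples at the pixel $x$.

### A.4. Computation of envelopes

*Proof of Proposition 4.1.* For $r>0$, set

$$M_r(\zeta)=\Big|\operatorname{Re}\sqrt{r^2-\textstyle\sum_j\zeta_j^2}\,\Big| .$$

This function is plurisubharmonic, since $\omega\mapsto|\operatorname{Re}\sqrt\omega|$ is subharmonic. On $\mathbb R^d$ it is the hemisphere $\sqrt{(r^2-|x|^2)_+}=\frac12\mathrm{Ab}[1_{[0,r]}](|x|)$. The identity $2(\operatorname{Re}\sqrt\omega)^2=|\omega|+\operatorname{Re}\omega$ shows that $M_r(x+it)\le r+|t|$. In one dimension it also shows that $M_r(x+it)\ge|t|$.

For $0<\lambda<w(0)$, let $r(\lambda)=\sup\{r:w(r)>\lambda\}$, and put

$$u_0=2\int_0^{\min\{k,w(0)\}}M_{r(\lambda)}\,d\lambda .$$

On $\mathbb R^d$ we have $u_0(x)=\mathrm{Ab}[\min\{w,k\}](|x|)\le f(x)$. Hence $u_0$ is admissible, which is the lower bound in (10).

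If $k\ge w(0)$, then $u_0=f$ for $|x|\le R'$, and we are done. Otherwise put $r_0=r(k)>0$. Then $u_0=f$ for $r_0\le|x|\le R'$, so only the points with $|x|<r_0$ remain.

Restrict to the complexification of a real line through $x$ and the origin. Let $\Omega$ be this plane with the two real rays $|v|\ge r_0$ removed. On $\Omega$ the function $u_0$ is harmonic and at least $2k|t|$. Thus $\mathcal U_kf-u_0$ is subharmonic and bounded above. On the rays it is at most $0$ for $|v|\le R'$, and at most $\sup f$ elsewhere.

Seen from $s\in(-r_0,r_0)$, the harmonic measure of $\Omega$ has density

$$\frac1{\pi|v-s|}\sqrt{\frac{r_0^2-s^2}{v^2-r_0^2}},\qquad|v|>r_0.$$

For $|v|\ge R'\ge2r_0$ this is at most $4r_0/(\sqrt3\,\pi v^2)$. The set $|v|\ge R'$ therefore has measure less than $2R/R'$, and the maximum principle gives the upper bound. $\square$

*Proof of Proposition 3.3(i).* Let $v$ be the right-hand side of (16), with $f$ in place of $q$. It is harmonic off the real axis and equals $f$ on it. Its derivative in $|t|$ at the axis is the continuous function $2k-|D|f$.

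If this function is nonnegative, then $v$ is subharmonic and admissible, so $\mathcal U_kf=f$. If it is negative at $x_0$, the mean of $v$ over a small circle about $x_0$ is less than $f(x_0)$. Since $\mathcal U_kf$ is subharmonic and at most $v$, we obtain $\mathcal U_kf(x_0)<f(x_0)$. $\square$

*Proof of Proposition 3.3(ii).* We may assume $\beta>0$. Suppose that $y(x_0)>1$. By Taylor's formula, $y$ lies above a paraboloid $1+h'-\frac\beta2|x-x_1|^2$ that touches it at $x_0$. Evaluating at $x_1$ shows that $0<h'\le h$.

This paraboloid is a highlight of radius $\sqrt{2h'/\beta}$. By (11) and (9), its critical bandwidth is

$$k_c=\frac{2\sqrt2}{3\pi\sigma^2}\sqrt{h'^3\beta}\le k.$$

By Proposition 4.1, its overshoot exponent equals its own envelope. This exponent lies below $Q\circ y$ and agrees with it at $x_0$, so $\mathcal U_k(Q\circ y)(x_0)=Q(y(x_0))$. Under-exposed points are symmetric, and the remaining points are trivial.

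For sharpness, fix $0<c<2\sqrt2/(3\pi)$, $h\le1$ and a small $R$, and let $\beta=2h/R^2$. Define a periodic image by

$$y_0(x)=\begin{cases}1+h-\frac\beta2|x|^2,&|x|\le R,\\[2pt] 1-h+\frac\beta2(2R-|x|)_+^2,&|x|>R,\end{cases}\qquad x\in[-\pi,\pi]^d.$$

Its gradient is $\beta$-Lipschitz. Convolution with nonnegative trigonometric kernels gives $y_k\in\mathcal T_k$ that converge uniformly to $y_0$ and obey the same bounds $h$ and $\beta$.

Choose $\sigma$ so that $k\sigma^2=c\sqrt{h^3\beta}$. Then $(Q\circ y_k)/k$ converges uniformly to a parabolic exponent with $k_c=2\sqrt2/(3\pi c)>1$. By (10) and (12), its envelope at bandwidth $1$, divided by its value, is at most

$$\frac{4\alpha-\sin4\alpha}{2\pi}+\frac{2R}\pi$$

at the centre. Here $\alpha<\pi/2$ does not depend on $R$, so the ratio is less than $1$ for small $R$. By (4), $\mathcal U_k(Q\circ y_k)(0)<Q(y_k(0))$ for large $k$. $\square$

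*Proof of Proposition 4.3.* We have $\mathsf k'(a)=\frac a{\pi\sigma^2}\arccos\frac1{2a}$. For $v>\frac12$, integration by parts gives

$$\int_{1/2}^v\frac{a\arccos(1/2a)}{\sqrt{v^2-a^2}}\,da=\frac12\int_{1/2}^v\sqrt{\frac{v^2-a^2}{a^2-1/4}}\ \frac{da}a=\frac\pi2\Big(v-\frac12\Big).$$

Integrating in $v$, we obtain

$$\frac{(v-1/2)^2}{2\sigma^2}=2\int_{1/2}^v\operatorname{arcosh}(v/a)\,\mathsf k'(a)\,da.\tag{25}$$

Put

$$u_0(\zeta)=2\int_{1/2}^{a_0}g_{[-a,a]}(A\sin\zeta_1)\,\mathsf k'(a)\,da.$$

This function is plurisubharmonic and equals $2\mathsf k(a_0)|t_1|+O(1)$. On $\mathbb R^d$ it equals the right-hand side of (14). By (25), it is at most $Q\circ y$, with equality exactly where $A|\sin x_1|\le a_0$. In particular it is admissible.

If $a_0=A$, we are done. Otherwise $\mathsf k(a_0)=k$, and $u_0$ is harmonic in $\zeta_1$ off the real set where equality holds. The maximum principle in the $\zeta_1$-plane, with the other coordinates real and fixed, gives $\mathcal U_k(Q\circ y)\le u_0$. $\square$

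### A.5. The extended range

*Proof of Proposition 4.2.* Uniformly on $[-\pi,\pi]^d$,

$$Q\circ y=Q_0(1-|x|^2/R^2)_+^2+o(\nu),\qquad Q_0/\nu\to\gamma^2.$$

By (4) and Proposition 4.1 with $R'=\pi$,

$$\frac{\nu_*}\nu\to J(\gamma)=2\int_0^1\min\Big\{\frac{8\gamma^2}{3\pi}(1-r^2)^{3/2},\ \tau\Big\}\,dr .$$

The function $J$ is continuous and strictly increasing, from $0$ to the unattained limit $2\tau$. If $\tau\le\frac12$, then $J<1$ throughout. If $\tau\ge8/(3\pi)$, then $J(1)=1$. In the remaining range, (12) shows that the solution of $J(\gamma)=1$ is given by (13). Thus $J(\gamma)<1$ for $\gamma<\Gamma(\tau)$, and $J(\gamma)>1$ for $\gamma>\Gamma(\tau)$.

(i) Apply Corollary 3.2 and Proposition 3.1(b) with $\delta=1/\nu$. The factors $\kappa^C$, $\log(N/\delta)$ and $1/h$ are all at most $e^{o(\nu)}$, and the claim follows.

(ii) Choose $1<J'<J(\gamma)$ and $0<\varepsilon<1$ with $2\gamma^2\varepsilon<J'-1$. Put $q'=\min\{Q\circ y,J'\nu\}$. The proof of Corollary 3.2 shows that eventually $\max\mathcal U_kq'=J'\nu$.

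Apply Lemma A.2.3 to $q'$ at a maximum point of this envelope, and normalize the resulting polynomial. We obtain $p\in\mathcal T_k$ with

$$\max|p|=1,\qquad N^{-d}\sum_Xp^2e^{-Q(y)}\le\kappa^Ck^{-d}e^{-J'\nu}.$$

Let $y'=y+\varepsilon hp$, which belongs to $\mathcal Y_k$. Between $y(x)$ and $y'(x)$, convexity of $Q$ gives

$$Q\ge Q(y(x))-(2\gamma^2\varepsilon+o(1))\,\nu.$$

By Lemma A.1.1(iii), the squared Hellinger distance between the full observations is at most

$$\exp\big((1+2\gamma^2\varepsilon-J'+o(1))\,\nu\big),$$

which tends to $0$. So does the total variation distance. $\square$
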